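# On Optimal Estimation of Sliced Wasserstein Embeddings for Log-concave Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for distributional inputs have to estimate the Hilbertian embedding of each input from a bag of $M$ samples. The general theory allows any estimator, but for sliced Wasserstein embeddings it has been applied with the empirical measure. We ask whether this choice is optimal for log-concave inputs on $\mathbb R^d$, and how the answer depends on $d$. For covariance of norm at most one, the known bound on the mean squared error is of order $\ln(M)/M$. We prove that for all $d\ge1$ and $M\ge3$ the minimax error is, up to universal constants,

$$\frac1M\left[\ln\Big(2+\frac{\ln M}{\ln(2d)}\Big)+\frac{\ln(2d)}{d}\ln M\right].$$

The worst-case error of the empirical measure is given by the same expression with $\ln\ln M$ as the first term. The problem therefore becomes easier as the dimension grows. If $M$ is at most polynomial in $d$, an explicit Cornish–Fisher estimator attains the parametric rate $1/M$, while the empirical measure does not. We also give high-probability bounds and apply them to support vector machines with distributional inputs.

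## 1. Introduction

In learning with distributional inputs, each input is a probability distribution $Q$ that is observed only through a bag $S=(S_1,\dots,S_M)$ of i.i.d. samples. In cytometry, for example, a patient is described by the distribution of $d$ markers over their cells, and only $M$ cells are measured. A common approach maps $Q$ to a point $\Pi Q$ of a Hilbert space, estimates this point by some $\hat\Pi S$, and trains a kernel machine on the estimates. This has been analyzed for kernel mean embeddings (Szabó et al., 2016) and for sliced Wasserstein (SW) embeddings (Meunier et al., 2022; Bachoc et al., 2023).

Fiedler et al. (2024) proved oracle inequalities and generalization bounds for an arbitrary pair $(\Pi,\hat\Pi)$, see also Fiedler (2026). In these results the second sampling stage enters only through $\|\hat\Pi S-\Pi Q\|$. For the sliced 2-Wasserstein embedding, they take log-concave inputs and the *plug-in estimator*, which embeds the empirical measure. For bounded covariances, their Proposition B.1 bounds the error at confidence level $1-\delta$ by a multiple of

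$$M^{-1/2}\big(C_d\sqrt{\ln M}+\tilde C_d\ln(4/\delta)\big),\tag{1}$$

with unspecified constants depending on $d$. This builds on the dimension-free bound of order $\sqrt{\ln(M)/M}$ of Nietert et al. (2022). That bound comes from the one-dimensional theory of Bobkov & Ledoux (2019), where exponential tails make the logarithm necessary for the empirical measure.

This leaves two questions. *First*, what is the true dependence on $d$ in (1)? *Second*, the framework permits estimators other than the plug-in. Can this freedom be used, and what is the best error that any $\hat\Pi$ can achieve? The minimax results for SW distances that we know concern the scalar distance between two distributions (Manole et al., 2022; Tran, 2026), or arbitrary distributions on a compact set in fixed dimension, where the plug-in is optimal (Tran & Nguyen, 2026). They answer neither question.

**Contributions** We answer both questions up to universal constants. First, we find the worst-case error of the plug-in for all $d$ and $M$. For large bags the constants in (1) *decay* with the dimension, with sharp orders $C_d\asymp\sqrt{\ln(2d)/d}$ and $\tilde C_d\asymp1/\sqrt d$. Second, we construct an estimator that improves on the plug-in by an unbounded factor in high dimension. It rests on a Cornish–Fisher approximation of high order for the marginals of a log-concave distribution. Third, we prove a matching lower bound for all estimators. The upper bounds use two recent theorems of convex geometry, stated as Facts A.2 and A.3. The lower bound uses neither.

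**Outline** Section 2 describes the setting. Section 3 contains the estimation bounds, and Section 4 applies them to learning. Section 5 concludes. Complete proofs are given in the appendix.

## 2. Two-stage Sampling Setup

**Preliminaries** Throughout, $d\ge1$ and $M\ge3$. The letters $c,C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $|\cdot|$ for the Euclidean norm, $\sigma$ for the uniform distribution on the sphere $\mathbb S^{d-1}$, and $\|Z\|_p$ for the $L^p$ norm of a random variable. The standard normal law on $\mathbb R$ is $\gamma$, with density $\varphi$ and distribution function $\Phi$.

A distribution $Q$ on $\mathbb R^d$ is *log-concave* if it has a log-concave density on some affine subspace. Its covariance matrix is $\Sigma_Q$, with operator norm $\|\Sigma_Q\|$. Let $\mathcal Q_d$ be the set of log-concave $Q$ with $\|\Sigma_Q\|\le1$.

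**Sliced Wasserstein embedding** For $X\sim Q$ with finite second moment, let $Q_\theta$ be the law of $\langle\theta,X\rangle$ and let $F^{-1}_{Q_\theta}$ be its quantile function. Define

$$\mathcal H=L^2\big(\mathbb S^{d-1}\times(0,1),\,\sigma\otimes\mathrm du\big),\qquad(\Pi Q)(\theta,u)=F^{-1}_{Q_\theta}(u).$$

Then $\|\Pi Q-\Pi Q'\|_{\mathcal H}^2=\int W_2^2(Q_\theta,Q'_\theta)\,\mathrm d\sigma(\theta)$ is the squared sliced 2-Wasserstein distance.

**Sampling and estimators** Pairs $(Q_n,y_n)$, $n=1,\dots,N$, are drawn i.i.d. from a meta-distribution $P$. We observe the labels $y_n$ and conditionally independent bags $S^{(n)}\sim Q_n^{\otimes M}$. An *estimator* is any measurable map $\hat\Pi:(\mathbb R^d)^M\to\mathcal H$. The plug-in estimator is $\hat\Pi^{\rm e}S=\Pi\big(\frac1M\sum_m\delta_{S_m}\big)$.

*Remark* 2.1. Fiedler et al. (2024) require estimates to lie in the range of $\Pi$. For any $\epsilon>0$, this can be enforced by choosing an $\epsilon$-nearest point in a countable dense subset of the range. An error $e$ then becomes at most $2e+\epsilon$.

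## 3. Estimation Bounds

Our results involve the two functions

$$\rho^{\rm e}(d,M)=\ln\ln M+\frac{\ln(2d)}d\ln M,\qquad\rho^\star(d,M)=\ln\Big(2+\frac{\ln M}{\ln(2d)}\Big)+\frac{\ln(2d)}d\ln M.$$

We start with the plug-in estimator.

**Theorem 3.1.** *For $S\sim Q^{\otimes M}$,*

$$\sup_{Q\in\mathcal Q_d}\mathbb E\|\hat\Pi^{\rm e}S-\Pi Q\|_{\mathcal H}^2\asymp\frac{\rho^{\rm e}(d,M)}M.$$

The term $\ln\ln M$ comes from the noise in extreme sample quantiles. Our estimator fits a polynomial in $\Phi^{-1}(u)$ to the central quantiles, in the spirit of Cornish & Fisher (1938), and extrapolates it to the tails.

**The estimator** If $\ln M>\ln^2(2d)$, set $\hat\Pi^\star=\hat\Pi^{\rm e}$. Otherwise, let

$$J=\Big\lceil\frac{40\ln M}{\ln(2d)}\Big\rceil,\qquad\mathcal I=\Big[\frac{9^{-J}}8,\,1-\frac{9^{-J}}8\Big].$$

Let $\mathcal H_J\subseteq\mathcal H$ consist of those $h$ for which almost every $h(\theta,\cdot)$ is a polynomial of degree at most $J$ in $\Phi^{-1}(u)$. Let $A:\mathcal H\to\mathcal H_J$ be the linear map that fits such a polynomial to each $h(\theta,\cdot)$ by least squares on $\mathcal I$. With $\bar S$ the mean of the bag, put

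$$s(S)=\Big(\frac1M\sum_{m=1}^M|S_m-\bar S|^2\Big)^{1/2},\qquad\tau(S)=\frac{s(S)\ln M}{\sqrt{dM}}.$$

Define $\hat\Pi^\star S$ as the projection of $A\hat\Pi^{\rm e}S$ onto the closed ball with center $\hat\Pi^{\rm e}S$ and radius $\tau(S)$. The projection protects against inputs that are essentially low-dimensional. No knowledge of $Q$ is used.

**Theorem 3.2.** *Let $Q$ be log-concave and $S\sim Q^{\otimes M}$. Then*

$$\mathbb E\|\hat\Pi^\star S-\Pi Q\|_{\mathcal H}^2\le C\|\Sigma_Q\|\frac{\rho^\star(d,M)}M.\tag{2}$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\hat\Pi^\star S-\Pi Q\|_{\mathcal H}\le C\sqrt{\frac{\|\Sigma_Q\|}M}\Big(\sqrt{\rho^\star(d,M)}+\frac{\ln(2/\delta)}{\sqrt d}\Big).\tag{3}$$

*Both bounds also hold for $\hat\Pi^{\rm e}$, with $\rho^{\rm e}$ in place of $\rho^\star$.*

*Proof sketch.* If $\operatorname{tr}\Sigma_Q<\sqrt d\,\|\Sigma_Q\|$, both the plug-in error and $\tau$ are already small. Otherwise, we show that the distance from $\Pi Q$ to $\mathcal H_J$ decays like $d^{-cJ}$. For this we approximate a typical marginal by an Edgeworth series and invert the series on a large complex disk. Elements of $\mathcal H_J$ are stably determined by their values on $\mathcal I$, where the squared plug-in error is at most $C\|\Sigma_Q\|\ln(1+J)/M$. The details are in Appendix B. □

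No estimator does better, even if it knows the meta-distribution.

**Theorem 3.3.** *For all $d$ and $M$ there is a finitely supported distribution on $\mathcal Q_d$ with the following property. If $Q$ is drawn from it and $S\sim Q^{\otimes M}$, then every estimator satisfies*

$$\mathbb P\Big[\|\hat\Pi S-\Pi Q\|_{\mathcal H}^2\ge c\,\frac{\rho^\star(d,M)}M\Big]\ge\frac18.$$

*Proof sketch.* We perturb a truncated product Laplace distribution along all polynomials of degree at most $J$. Perturbations at the limit of detectability preserve log-concavity as long as $\binom{d+J}J$ is at most a small power of $M$. Assouad's method bounds the error from below by the trace of a quadratic form. Orthogonal polynomials and Carleman's inequality show that this trace is at least $c\sum_{j\le J}(1/j+\ln(2d)/d)$. The details are in Appendix C. □

Theorems 3.2 and 3.3 together give the minimax rate.

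**Corollary 3.4.** *For all $d\ge1$ and $M\ge3$,*

$$\inf_{\hat\Pi}\sup_{Q\in\mathcal Q_d}\mathbb E\|\hat\Pi S-\Pi Q\|_{\mathcal H}^2\asymp\frac{\rho^\star(d,M)}M.$$

**Example 3.5.** The table gives the order of $M$ times the worst-case mean squared error. In the first row, constants may depend on the fixed exponent $K$.

| Bag size | Previous bound | Plug-in | Optimal |
|---|---|---|---|
| $M\le(2d)^K$ | $\ln M$ | $\ln\ln M$ | $1$ |
| $\ln^2(2d)\le\ln M\le d$ | $\ln M$ | $\ln\ln M$ | $\ln\ln M$ |
| $\ln M\ge d$ | $\ln M$ | $\frac{\ln(2d)}d\ln M$ | $\frac{\ln(2d)}d\ln M$ |

In particular, in any fixed dimension the shape constraint does not allow any estimator to remove the factor $\ln M$.

*Remark* 3.6. For the plug-in, the deviation term in (3) is sharp. Let $Q$ be the standard Laplace law on a coordinate axis, and let $t\ge0$. With probability at least $e^{-t}/4$, some sample exceeds $\ln M+t$. The empirical and true quantiles along the axis then differ by at least $t$ on $(1-\frac1M,1-\frac1{2M})$, so the error is at least $t/\sqrt{2dM}$.

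## 4. Consequences for Distributional Learning

Assume that $Q$ is log-concave $P$-almost surely. The oracle inequalities of Fiedler et al. (2024) require a high-probability bound on the embedding error. Conditioning on $Q$ in (3) gives the following replacement for (1).

**Corollary 4.1.** *If $\mathbb P[\|\Sigma_Q\|>t_\delta]\le\delta/2$, then with probability at least $1-\delta$ over both sampling stages,*

$$\|\hat\Pi^\star S-\Pi Q\|_{\mathcal H}\le C\sqrt{\frac{t_\delta}M}\Big(\sqrt{\rho^\star(d,M)}+\frac{\ln(4/\delta)}{\sqrt d}\Big).$$

Next, let $\ell(y,t)\ge0$ be a loss that is convex and 1-Lipschitz in $t$, with $\ell(y,0)\le1$. Let $k$ be a kernel on $\mathcal H$ with reproducing kernel Hilbert space $(H_k,\|\cdot\|_k)$. Assume $k(x,x)\le1$ and $\|k(\cdot,x)-k(\cdot,x')\|_k\le L_k\|x-x'\|_{\mathcal H}$. The hinge loss with a Gaussian kernel is an example. For $\lambda>0$, let $\hat f$ minimize $\hat{\mathcal R}(f)+\lambda\|f\|_k^2$ over $H_k$, where $\hat{\mathcal R}(f)=\frac1N\sum_n\ell(y_n,f(\hat\Pi^\star S^{(n)}))$.

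**Corollary 4.2.** *With probability at least $1-\delta$,*

$$\mathbb E_{(Q,y)\sim P}\,\ell(y,\hat f(\Pi Q))\le\hat{\mathcal R}(\hat f)+\frac1{\lambda N}+\Big(\frac2\lambda+\frac1{\sqrt\lambda}+1\Big)\sqrt{\frac{\ln(1/\delta)}{2N}}+CL_k\,\mathbb E\big[\|\Sigma_Q\|^{1/2}\big]\sqrt{\frac{\rho^\star(d,M)}{\lambda M}}.$$

*Proof.* We argue as in Theorem 4.2 of Fiedler et al. (2024). Comparison with $f=0$ gives $\|\hat f\|_k\le\lambda^{-1/2}$, so the loss of $\hat f$ is at most $1+\lambda^{-1/2}$. The method is $1/(\lambda N)$-stable, and the pairs $(\hat\Pi^\star S^{(n)},y_n)$ are i.i.d. Hence the first three terms bound $\mathbb E_{(S,y)}\ell(y,\hat f(\hat\Pi^\star S))$ with probability at least $1-\delta$ (Mohri et al., 2018, Proposition 14.4 and Theorem 14.2). Replacing $\hat\Pi^\star S$ by $\Pi Q$ costs at most $L_k\lambda^{-1/2}\mathbb E\|\hat\Pi^\star S-\Pi Q\|_{\mathcal H}$. Now apply (2). □

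For example, let the inputs lie in $\mathcal Q_d$ and let $N$ be polynomial in $d$. Then bags of size $M\asymp N$ give an embedding error of order $N^{-1/2}$, whereas (1) asks for $M\asymp N\ln N$.

## 5. Conclusion

We determined how accurately the sliced 2-Wasserstein embedding of a log-concave distribution can be estimated, for every dimension and bag size. High dimension helps, and the freedom to depart from the empirical measure is needed to reach the optimal rate.

Our lower bound concerns the embedding error, and hence every learning bound expressed through it. It is not a lower bound on the excess risk, where errors can cancel across bags (Bachoc et al., 2023). The numerical constants in $\hat\Pi^\star$ are not optimized, and we claim no gain over the plug-in at practical sizes. The best dependence on $\delta$ among all estimators remains open.

## A. Technical Background

**Log-concave distributions** Products and linear images of log-concave distributions are log-concave. We use three further results.

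**Fact A.1** (Borell's lemma; Brazitikos et al., 2014, Theorem 2.4.6)**.** *If $X$ is log-concave, $g$ is a seminorm and $1\le p\le q$, then $\|g(X)\|_q\le C(q/p)\|g(X)\|_p$.*

**Fact A.2** (KLS theorem; Bizeul et al., 2026; Balasubramanian & Kasiviswanathan, 2026)**.** *A log-concave $Q$ satisfies $\operatorname{Var}_Q(g)\le C\|\Sigma_Q\|\int|\nabla g|^2\,\mathrm dQ$ for all locally Lipschitz $g$.*

Poincaré inequalities tensorize and imply exponential concentration (Gromov & Milman, 1983). Thus, for any $m\ge1$, $S\sim Q^{\otimes m}$ and $L$-Lipschitz $g$,

$$\|g(S)-\mathbb Eg(S)\|_p\le CpL\|\Sigma_Q\|^{1/2}\qquad(p\ge1).\tag{4}$$

**Fact A.3** (arXiv:2612.43060, Theorem 7.1)**.** *If $Z$ is a centered log-concave vector in $\mathbb R^d$ with identity covariance and $1\le p\le d$, then*

$$\int\|\langle\theta,Z\rangle\|_p\,\mathrm d\sigma(\theta)\le C\big(\sqrt p+p\sqrt{\ln(ed)/d}\big).$$

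Earlier estimates of this kind are due to Milman (2015) and Bizeul (2026).

For a law $\mu$ on $\mathbb R$ and $Y\sim\mu$, write $v_p(\mu)=\|Y-\mathbb EY\|_p$. We claim that for $Q\in\mathcal Q_d$ and all $p\ge1$,

$$\int\frac{v_p(Q_\theta)^2}{p^2}\,\mathrm d\sigma(\theta)\le C\min\Big\{\frac1p+\frac{\ln(2d)}d,\ \frac{\operatorname{tr}\Sigma_Q}d\Big\}.\tag{5}$$

The second bound follows from Fact A.1, which also extends Fact A.3 to $p>d$. For the first, represent the centered version of $Q$ as the law of $\Sigma_Q^{1/2}Z$ with $Z$ as in Fact A.3. Put $g(x)=\|\langle x,Z\rangle\|_p$, and let $G$ be standard Gaussian in $\mathbb R^d$. Jensen's inequality, which applies because $\Sigma_Q\preceq\mathrm{Id}$, and Fact A.1 give

$$\int v_p(Q_\theta)^2\,\mathrm d\sigma=\frac{\mathbb Eg(\Sigma_Q^{1/2}G)^2}d\le\frac{\mathbb Eg(G)^2}d\le\frac{C(\mathbb Eg(G))^2}d\le C\Big(\int g\,\mathrm d\sigma\Big)^2.$$

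This proves (5).

**Polynomials** Gaussian hypercontractivity states that $\|\pi(G)\|_q\le(q-1)^{j/2}\|\pi(G)\|_2$ for $q\ge2$ and polynomials $\pi$ of degree at most $j$. For univariate $\pi$ of degree at most $j$, with $\|\pi\|_\infty=\sup_{[-1,1]}|\pi|$, we also use the following classical inequalities.

- Chebyshev: $|\pi(x)|\le(2|x|)^j\|\pi\|_\infty$ for $|x|\ge1$.
- Markov: $\|\pi'\|_\infty\le j^2\|\pi\|_\infty$.
- Nikolskii: $\|\pi\|_\infty^2\le\frac12(j+1)^2\int_{-1}^1\pi^2$.
- Korkin–Zolotarev: $\int_{-1}^1|\pi|\ge2^{1-j}$ if $\pi$ is monic of degree $j$.

**One-dimensional estimates** The first two parts of the next lemma are variants of the estimates in Section 6 of Bobkov & Ledoux (2019).

**Lemma A.4.** *Let $\mu$ be log-concave on $\mathbb R$, with distribution function $F$ and $v_p=v_p(\mu)$. Let $\hat F$ be the empirical distribution function of $M$ samples.*

1. *For $L\ge1$, $\ \mathbb E\int_{e^{-L}/2}^{1-e^{-L}/2}(\hat F^{-1}-F^{-1})^2\,\mathrm du\le\frac CM\sum_{1\le p\le L}v_p^2/p^2$.*
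2. *$\mathbb E\int_0^1(\hat F^{-1}-F^{-1})^2\,\mathrm du\le\frac CM\sum_{1\le p\le\ln M}v_p^2/p^2$.*
3. *Every monic polynomial $\pi$ of degree $j\ge1$ satisfies $\|\pi\|_{L^2(\mu)}\ge(cv_j)^j$.*

*Proof.* We may assume that $\mu$ is centered and has a density $f$. Let $F_0$ be the standard Laplace distribution function, and put

$$T=F^{-1}\circ F_0,\qquad\omega(t)=\frac{T(t)-T(-t)}t\quad(t>0).$$

The function $I=f\circ F^{-1}$ is positive and concave on $(0,1)$, because its derivative is $(\ln f)'\circ F^{-1}$. We have $T'(x)=\min(u,1-u)/I(u)$ at $u=F_0(x)$. Hence $T$ is convex on $(-\infty,0]$ and concave on $[0,\infty)$, and $\omega$ is nonincreasing. We claim that for $x\ne0$, $y\in\mathbb R$ and $p\ge1$,

$$|T(x)-T(y)|\le\omega(|x|)\,|x-y|,\qquad\omega(0+)=2T'(0)\le2e\,\omega(1),\qquad\omega(p)\asymp v_p/p.\tag{6}$$

If $xy\ge0$, the slope of $T$ between $x$ and $y$ is at most its slope between $x$ and $0$. If $xy<0$, then $|T(x)-T(y)|\le t\omega(t)$ with $t=\max(|x|,|y|)\le|x-y|$. This gives the first claim. Concavity gives $I\le2I(1/2)$, so $T'\ge T'(0)/(2e)$ on $[-1,1]$, which gives the second.

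For the third claim, each of the tails beyond $T(p)$ and $T(-p)$ has mass $e^{-p}/2$, so $T(p)$ and $-T(-p)$ are at most $2ev_p$. Conversely, a standard Laplace variable $\xi$ satisfies $|T(\xi)-T(0)|\le\max(p,|\xi|)\,\omega(p)$ and $\|\xi\|_p\le p$. Hence $v_p\le4p\,\omega(p)$.

Now fix $u$ with $Mu\notin\mathbb N$, and let $k=\lceil Mu\rceil$. We can write $\hat F^{-1}(u)=F^{-1}(U)$, where $U$ is the $k$-th smallest of $M$ uniform variables. By Rényi's representation, $-\ln U$ is distributed as $\sum_{i=k}^ME_i/i$ with i.i.d. standard exponentials $E_i$. Its variance is at most $2/k$, and its mean is within $1/k$ of $\ln(M/k)$. Therefore

$$\mathbb E(\ln U-\ln u)^2\le C\beta(Mu),\qquad\beta(y)=\begin{cases}1/y,&y\ge1,\\1+\ln^2y,&y<1.\end{cases}$$

The same bound holds with $1-U$ and $1-u$ in place of $U$ and $u$. Since $(F_0^{-1})'(u)\le1/u+1/(1-u)$, the first claim in (6) gives, for $u=F_0(x)$,

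$$\mathbb E\big(\hat F^{-1}(u)-F^{-1}(u)\big)^2\le C\omega(|x|)^2\beta\big(Me^{-|x|}/2\big).$$

Integrate against $\mathrm du=\frac12e^{-|x|}\mathrm dx$. As $\beta(y)\le2/y$, the range $|x|\le L$ contributes at most $\frac CM\int_0^L\omega^2$, and (6) gives part 1. The range $|x|>\ln M$ contributes at most $\frac CM\omega(1)^2\int_0^1\beta$, which gives part 2.

For part 3, the interval $[T(-j),T(j)]$ has length $a=j\omega(j)\ge\omega(1)$. On it, $f(T(x))=e^{-|x|}/(2T'(x))\ge e^{-j-1}/(2a)$. The Korkin–Zolotarev inequality yields $\int|\pi|\,\mathrm d\mu\ge\frac12e^{-j-1}(a/4)^j$, and $a\ge cv_j$ by (6). □

Apply the lemma to each $Q_\theta$ and use (5). For $Q\in\mathcal Q_d$, $L\ge1$ and $\mathcal I_L=[e^{-L}/2,1-e^{-L}/2]$, we obtain

$$\mathbb E\|\hat\Pi^{\rm e}S-\Pi Q\|_{\mathcal H}^2\le\frac CM\min\Big\{\rho^{\rm e}(d,M),\ \frac{\operatorname{tr}\Sigma_Q}d\ln M\Big\},\tag{7}$$

$$\mathbb E\|(\hat\Pi^{\rm e}S-\Pi Q)\mathbf 1_{\mathcal I_L}\|_{\mathcal H}^2\le\frac CM\Big(\ln(1+L)+\frac{L\ln(2d)}d\Big).\tag{8}$$

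## B. Upper Bounds

### B.1. Cornish–Fisher Approximation

Most marginals of a high-dimensional log-concave distribution are nearly Gaussian (Klartag, 2007; see Hu, 2026, for the optimal averaged $W_1$ rate). We need a version of high order for quantile functions. Averaging squared characteristic functions over the direction, as in Step 2 below, is a standard device (Bobkov et al., 2023).

**Proposition B.1.** *There is a universal $d_0$ with the following property. If $d\ge d_0$, $Q\in\mathcal Q_d$, $\operatorname{tr}\Sigma_Q\ge\sqrt d$ and $1\le J\le d^{1/50}$, then*

$$\operatorname{dist}(\Pi Q,\mathcal H_J)^2\le C(2d)^{-J/40}+C\exp(-cd^{1/80}).$$

*Proof.* Let $n$ be the largest even integer not exceeding $d^{1/40}$. By the choice of $d_0$, we may assume that $n$ is large and that $J\le n$. Center a sample from $Q$ and divide it by $(\operatorname{tr}\Sigma_Q)^{1/2}$. The resulting vector $X$ has $\mathbb E|X|^2=1$ and covariance of norm at most $\epsilon^2$, where $\epsilon=n^{-10}$. Let $X'$ be an independent copy, and let $G$ be an independent standard Gaussian vector.

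Given $G$, let $F$ and $\chi$ be the distribution function and the characteristic function of $\langle G,X\rangle$. Put $\zeta=F^{-1}\circ\Phi$, and let $D(G)$ be the $L^2(\gamma)$ distance from $\zeta$ to the polynomials of degree at most $J$. By homogeneity,

$$\operatorname{dist}(\Pi Q,\mathcal H_J)^2=\frac{\operatorname{tr}\Sigma_Q}d\,\mathbb ED(G)^2\le\mathbb ED(G)^2.$$

*Step 1: Hermite moments.* Define $H_j$ by $e^{tx-t^2/2}=\sum_jH_j(x)t^j/j!$, and put $a_j(G)=\mathbb E_XH_j(\langle G,X\rangle)$. Let

$$\Delta=\max\big\{\big||X|^2-1\big|,\ \big||X'|^2-1\big|,\ |\langle X,X'\rangle|\big\}.$$

By (4), $\||X|-1\|_p\le Cp\epsilon$. Conditioning on $X'$ also gives $\|\langle X,X'\rangle\|_p\le Cp\epsilon\||X'|\|_p$. Hence $\|\Delta\|_p\le Cp^2\epsilon$. Next,

$$\mathbb E_G\big[e^{t\langle G,X\rangle-t^2/2}\,e^{s\langle G,X'\rangle-s^2/2}\big]=\exp\Big(\tfrac{t^2}2(|X|^2-1)+\tfrac{s^2}2(|X'|^2-1)+ts\langle X,X'\rangle\Big).$$

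The coefficient of $t^js^j$ on the right is bounded in modulus by its coefficient in $e^{\Delta(t+s)^2/2}$, which is at most $(2\Delta)^j/j!$. Therefore

$$\mathbb Ea_j^2\le j!\,\mathbb E(2\Delta)^j\le(Cj^3\epsilon)^j.$$

Since $a_j$ is a polynomial of degree at most $j$ in $G$, hypercontractivity gives $\|a_j\|_n\le(Cn^{-3})^j$ for $1\le j\le n$. Thus $\mathbb P[|a_j|>n^{-2j}]\le(C/n)^{jn}$, and the event

$$\mathcal E_1=\{|a_j|\le n^{-2j}\text{ for all }1\le j\le n\}$$

has probability at least $1-e^{-n}$.

*Step 2: Edgeworth approximation.* On $\mathcal E_1$, consider the signed density $\tilde f=\varphi\sum_{j=0}^na_jH_j/j!$. Its primitive is

$$\tilde F=\Phi-\varphi\Psi,\qquad\Psi=\sum_{j=1}^na_jH_{j-1}/j!.$$

Its Fourier transform $\tilde\chi(t)=e^{-t^2/2}\sum_{j\le n}a_j(it)^j/j!$ satisfies $|\tilde\chi(t)|\le e^{|t|-t^2/2}$. In particular, $|\tilde f|\le C$.

The moments of $\tilde F$ and $F$ agree up to order $n$. Cauchy–Schwarz in $L^2(\gamma)$ gives

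$$\int x^n\,\mathrm dF\le\int x^n|\tilde f|\,\mathrm dx\le2(2n)^{n/2}.$$

Taylor's formula then yields $|\chi(t)-\tilde\chi(t)|\le4(4|t|/\sqrt n)^n$. We use this for $|t|\le\sqrt n/8$. For larger $|t|$,

$$\mathbb E_G|\chi(t)|^2=\mathbb Ee^{-t^2|X-X'|^2/2}\le e^{-n/128}+\mathbb P[|X-X'|<1]\le Ce^{-cn},$$

by $\mathbb E|X-X'|^2=2$ and (4) with $p=n$. Plancherel's theorem now gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E_1}\int(F-\tilde F)^2\,\mathrm dx\Big]\le\mathbb E\Big[\mathbf 1_{\mathcal E_1}\int\frac{|\chi(t)-\tilde\chi(t)|^2}{t^2}\,\mathrm dt\Big]\le Ce^{-cn}.$$

Since $F$ is monotone and $\tilde F$ is $C$-Lipschitz, $\sup|F-\tilde F|^3\le C\int(F-\tilde F)^2$. Hence there is an event $\mathcal E\subseteq\mathcal E_1$ of probability at least $1-Ce^{-cn}$ on which

$$\sup|F-\tilde F|\le Ce^{-cn}.\tag{9}$$

*Step 3: Analytic inversion.* Work on $\mathcal E$. The identity $H_j(z)=\int(z+ix)^j\,\mathrm d\gamma(x)$ gives $|H_j(z)|\le(2n)^j$ for complex $|z|\le n+1$ and $j\le n$. So $|\Psi|\le2n^{-2}$ on this disk. After division by $\varphi(z+w)$, the equation $\tilde F(z+w)=\Phi(z)$ reads

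$$\int_0^we^{(z+w)v-v^2/2}\,\mathrm dv-\Psi(z+w)=0.$$

For $|z|\le n$ and $|w|=1/(10n)$, the left side differs from $w$ by at most $|w|/4+2n^{-2}<|w|$. By Rouché's theorem there is exactly one root $w(z)$ with $|w(z)|<1/(10n)$, and it is simple. It therefore depends analytically on $z$, and by uniqueness it is real for real $z$.

Put $\tilde\zeta(z)=z+w(z)$, and let $\pi$ be its Taylor polynomial of degree $J$ at $0$. By Cauchy's estimates, the $k$-th Taylor coefficient of $w$ has modulus at most $n^{-k}/(10n)$. Consequently,

$$|\tilde\zeta'(z)|\le2\ \text{ for }|z|\le n/2,\qquad|\tilde\zeta(z)-\pi(z)|\le n^{-3J/4}\ \text{ for }|z|\le n^{1/4}.$$

Moreover $\|\pi\|_{L^4(\gamma)}\le C$, because $\|z^k\|_{L^4(\gamma)}\le(2\sqrt n)^k$ for $k\le n$.

*Step 4: Comparison with the true quantiles.* Let $\eta=e^{-\sqrt n}$, and let $z$ be real with $|z|\le n^{1/4}$. Then $|\Phi(z\pm\eta)-\Phi(z)|\ge e^{-2\sqrt n}$, which exceeds the error in (9). Since $\tilde F\circ\tilde\zeta=\Phi$,

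$$F(\tilde\zeta(z-\eta))<\Phi(z)<F(\tilde\zeta(z+\eta)).$$

It follows that $|\zeta(z)-\tilde\zeta(z)|\le2\eta$.

On $\mathcal E$ we also have $\|\zeta\|_{L^4(\gamma)}^4=a_4+6a_2+3\le4$. By Cauchy–Schwarz, the range $|z|>n^{1/4}$ contributes at most $Ce^{-\sqrt n/4}$ to $\|\zeta-\pi\|_{L^2(\gamma)}^2$. Thus

$$D(G)^2\le Cn^{-3J/2}+Ce^{-\sqrt n/4}\quad\text{on }\mathcal E.$$

Off $\mathcal E$, use $D(G)^2\le\mathbb E_X\langle G,X\rangle^2$. The right side has second moment at most $3$, so the complement of $\mathcal E$ contributes at most $Ce^{-cn}$ to $\mathbb ED(G)^2$. Finally, $n^{3/2}\ge(2d)^{1/40}$ for large $d$. □

### B.2. Proof of Theorem 3.2

Both estimators are exact for point masses and commute with scaling, so assume $\|\Sigma_Q\|=1$. Put $r=\operatorname{tr}\Sigma_Q\le d$. For $\hat\Pi^{\rm e}$, the bound in expectation is (7). If $\ln M>\ln^2(2d)$, then $\rho^{\rm e}\le2\rho^\star$, and (2) follows as well. So assume $\ln M\le\ln^2(2d)$.

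**Stability** Let $h\in\mathcal H_J$. The complement of $\mathcal I$ has length $9^{-J}/4$. Cauchy–Schwarz and hypercontractivity, applied for each $\theta$, give

$$\|h\mathbf 1_{\mathcal I^c}\|_{\mathcal H}^2\le(9^{-J}/4)^{1/2}\,3^J\|h\|_{\mathcal H}^2=\tfrac12\|h\|_{\mathcal H}^2.$$

Least squares is an orthogonal projection on $\mathcal I$, so for every $h\in\mathcal H$,

$$\|Ah\|_{\mathcal H}\le\sqrt2\,\|(Ah)\mathbf 1_{\mathcal I}\|_{\mathcal H}\le\sqrt2\,\|h\mathbf 1_{\mathcal I}\|_{\mathcal H}.\tag{10}$$

Matching the points of two bags by index shows that $\hat\Pi^{\rm e}$ is $(dM)^{-1/2}$-Lipschitz on $(\mathbb R^d)^M$. So is $\tau$, because $s$ is $M^{-1/2}$-Lipschitz and $\ln M\le\sqrt M$. The difference $\hat\Pi^\star S-\hat\Pi^{\rm e}S$ is the projection of $(A-\mathrm{Id})\hat\Pi^{\rm e}S$ onto the centered ball of radius $\tau(S)$. This projection is 1-Lipschitz in the point and in the radius. Hence $\hat\Pi^\star$ is $5(dM)^{-1/2}$-Lipschitz.

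**Small trace or small dimension** Suppose that $r<\sqrt d$ or $d<d_0$, where $d_0$ is enlarged so that $40\ln(2d)+1\le d^{1/50}$ for $d\ge d_0$. Then $r\le C\sqrt d$. By (7) and $\mathbb Es(S)^2\le r$,

$$\mathbb E\|\hat\Pi^\star S-\Pi Q\|_{\mathcal H}^2\le2\,\mathbb E\|\hat\Pi^{\rm e}S-\Pi Q\|_{\mathcal H}^2+2\,\mathbb E\tau^2\le\frac{Cr\ln^2M}{dM}\le\frac{C\ln^4(2d)}{\sqrt d\,M}\le\frac CM.$$

**Large trace** Now let $r\ge\sqrt d$ and $d\ge d_0$. We have $J\le40\ln(2d)+1$, so Proposition B.1 applies. By the choice of $J$ and $\ln M\le\ln^2(2d)$, it gives $\operatorname{dist}(\Pi Q,\mathcal H_J)^2\le C/M$. Since $A$ fixes $\mathcal H_J$, (10) implies

$$\|A\hat\Pi^{\rm e}S-\Pi Q\|_{\mathcal H}\le\sqrt2\,\|(\hat\Pi^{\rm e}S-\Pi Q)\mathbf 1_{\mathcal I}\|_{\mathcal H}+3\operatorname{dist}(\Pi Q,\mathcal H_J).$$

Here $\mathcal I\subseteq\mathcal I_{4J}$ and $J\ln(2d)/d\le C$. So (8) yields

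$$\mathbb E\|A\hat\Pi^{\rm e}S-\Pi Q\|_{\mathcal H}^2\le\frac{C\ln(1+J)}M\le\frac{C\rho^\star(d,M)}M.$$

It remains to account for the projection. Put $g(S)=\|\hat\Pi^{\rm e}S-\Pi Q\|_{\mathcal H}-\tau(S)$. Its positive part $g_+$ is the distance from $\Pi Q$ to the ball. Projections are nonexpansive, so

$$\|\hat\Pi^\star S-\Pi Q\|_{\mathcal H}\le\|A\hat\Pi^{\rm e}S-\Pi Q\|_{\mathcal H}+g_+(S).$$

The function $s$ is a seminorm with $\mathbb Es(S)^2=(1-1/M)r$, so Fact A.1 gives $\mathbb Es(S)\ge c\sqrt r$. Together with (7),

$$\mathbb Eg\le\sqrt{\frac r{dM}}\,\big(C\sqrt{\ln M}-c\ln M\big)\le\frac C{\sqrt M}.$$

As $g$ is $2(dM)^{-1/2}$-Lipschitz, (4) gives $\mathbb Eg_+^2\le C/M$. This proves (2).

**Deviations** In all cases, the error of either estimator is a $5(dM)^{-1/2}$-Lipschitz function of $S$. By (4) with $p=\max\{1,\ln(1/\delta)\}$, it exceeds its mean by more than $Cp/\sqrt{dM}$ with probability at most $e^{-p}\le\delta$. This proves (3). □

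## C. Lower Bounds

### C.1. Two Lemmas

We combine Assouad's method with a dual Sobolev bound for $W_2$, as Niles-Weed & Berthet (2022) do for smooth densities. The first lemma is the form of Assouad's method that we need.

**Lemma C.1.** *Let $(Q_\varepsilon)_{\varepsilon\in\{\pm1\}^D}$ satisfy $\mathrm{KL}(Q_\varepsilon\|Q_{\varepsilon'})\le1/(2M)$ whenever $\varepsilon$ and $\varepsilon'$ differ in one coordinate. Suppose that there are $b_k\ge0$ with*

$$\|\Pi Q_\varepsilon-\Pi Q_{\varepsilon'}\|_{\mathcal H}^2\ge\sum_kb_k\mathbf 1\{\varepsilon_k\ne\varepsilon_k'\}\quad\text{for all }\varepsilon,\varepsilon',$$

*and put $b=\sum_kb_k$. If $\varepsilon$ is uniform and $S\sim Q_\varepsilon^{\otimes M}$, then every estimator satisfies $\mathbb P[\|\hat\Pi S-\Pi Q_\varepsilon\|_{\mathcal H}^2\ge b/32]\ge1/8$.*

*Proof.* Let $\Pi Q_{\hat\varepsilon}$ be a member of the family nearest to $\hat\Pi S$, and put $Y=\sum_kb_k\mathbf 1\{\hat\varepsilon_k\ne\varepsilon_k\}$. Then $Y\le4\|\hat\Pi S-\Pi Q_\varepsilon\|_{\mathcal H}^2$. By Pinsker's inequality, neighboring laws of $S$ have total variation distance at most $1/2$. So each coordinate is wrong with probability at least $1/4$, and $\mathbb EY\ge b/4$. Since $Y\le b$, we get $\mathbb P[Y\ge b/8]\ge1/8$. □

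The second lemma follows an argument of Loeper (2006). See Park & Slepčev (2023) for sliced versions.

**Lemma C.2.** *Let $\mu,\mu_0,\mu_1$ have log-concave densities $f,f_0,f_1$ on $\mathbb R$ with $f_0,f_1\le\frac32f$. For every polynomial $\psi$,*

$$\Big(\int\psi\,\mathrm d(\mu_1-\mu_0)\Big)^2\le\tfrac32\|\psi'\|_{L^2(\mu)}^2\,W_2^2(\mu_0,\mu_1).$$

*Proof.* Let $q_0,q_1$ be the quantile functions, and put $q_t=(1-t)q_0+tq_1$. By the inequality of arithmetic and geometric means and the log-concavity of $f$,

$$q_t'\ge f_0(q_0)^{-(1-t)}f_1(q_1)^{-t}\ge\frac2{3f(q_t)}.$$

Hence $\int_0^1\psi'(q_t)^2\,\mathrm du\le\frac32\|\psi'\|_{L^2(\mu)}^2$. Now apply Cauchy–Schwarz to

$$\int\psi\,\mathrm d(\mu_1-\mu_0)=\int_0^1\!\!\int_0^1\psi'(q_t)(q_1-q_0)\,\mathrm du\,\mathrm dt.\qquad\square$$

### C.2. Polynomial Perturbations

**Proposition C.3.** *There is a universal $C_1\ge2$ with the following property. Let $J\ge1$ be an integer and $\Lambda=(C_1(1+d/J))^J$. If $M\ge\Lambda^7$, then $\mathcal Q_d$ contains a family as in Lemma C.1 with*

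$$b\ge\frac cM\Big(\ln(1+J)+\frac{J\ln(2d)}d\Big).$$

*Proof.* We write $|x|_1$ and $|x|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms.

*Step 1: The base distribution.* Put

$$R=2(d+J),\qquad K=\{x:|x|_1\le R\},\qquad V(x)=|x|_1+|x|^2/R^2.$$

Let $Q^0$ have density proportional to $e^{-V}\mathbf 1_K$, and let $\nu$ be the product of $d$ standard Laplace laws. Since $\nu(K)\ge1/2$ and $|x|\le R$ on $K$,

$$e^{-1}\mathbf 1_K\,\nu\le Q^0\le2e\,\nu.\tag{11}$$

For $Y\sim\nu$ we have $\|\langle\theta,Y\rangle\|_j\ge c(\sqrt j+j|\theta|_\infty)$. Indeed, conditioning on a single coordinate and applying Jensen's inequality gives the second term. For the first, write $Y_i=\sqrt{2E_i}\,G_i$ with independent standard exponential and Gaussian variables, and condition on $G$.

Furthermore, $|Y|_1$ has the Gamma distribution with shape $d$ and is independent of $Y/|Y|_1$. So restricting $\mathbb E|\langle\theta,Y\rangle|^j$ to $\{Y\in K\}$ multiplies it by $\mathbb P[\mathrm{Gamma}(d+j)\le R]$, which is at least $1/2$ for $j\le J$. As $Q^0$ is symmetric, (11) gives

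$$v_j(Q^0_\theta)\ge c\big(\sqrt j+j|\theta|_\infty\big)\qquad(1\le j\le J).\tag{12}$$

*Step 2: Polynomials on $K$.* We need an estimate of the type studied by Carbery & Wright (2001). Let $\pi$ be a polynomial on $\mathbb R^d$ of degree at most $J$ with $\|\pi\|_{L^2(Q^0)}\le1$. Fix $x_0\in K$, and put $\eta=J/R\le1/2$. For $X\sim Q^0$, let $X_t=x_0+t(X-x_0)$.

Let $t\in[1-\eta,1]$. Then $X_t\in K$, and convexity gives $V(X_t)\le V(X)+\eta(R+1)\le V(X)+2J$. Also $t^{-d}\le e^{2\eta d}\le e^J$. So the law of $X_t$ is at most $e^{3J}Q^0$. The Chebyshev and Nikolskii inequalities for $t\mapsto\pi(X_t)$ give

$$\pi(x_0)^2\le(4/\eta)^{2J}(J+1)^2\,\frac1\eta\int_{1-\eta}^1\mathbb E\,\pi(X_t)^2\,\mathrm dt\le(C/\eta)^{2J}.$$

Chebyshev's inequality on lines through the origin gives $\sup_{2K}|\pi|\le4^J\sup_K|\pi|$. The set $2K$ contains the unit Euclidean ball around each point of $K$. Applying Markov's polynomial inequality twice yields $\sup_K\|\nabla^2\pi\|\le J^44^J\sup_K|\pi|$. For $C_1$ large enough, we therefore have

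$$\max\Big\{\sup_K|\pi|,\ \sup_K\|\nabla^2\pi\|,\ R,\ \binom{d+J}J\Big\}\le\Lambda.\tag{13}$$

*Step 3: The family.* Let $\mathcal V\subseteq L^2(Q^0)$ be the space of mean-zero polynomials of degree at most $J$. Its dimension $D$ is at most $\Lambda$. For each $\theta$ and $1\le j\le J$, let $\psi_{\theta,j}$ be a primitive of the orthonormal polynomial of degree $j-1$ for $Q^0_\theta$. Define a quadratic form on $\mathcal V$ by

$$\mathcal A(h)=\int\sum_{j=1}^J\Big(\int\psi_{\theta,j}(\langle\theta,x\rangle)\,h(x)\,\mathrm dQ^0(x)\Big)^2\mathrm d\sigma(\theta).$$

Let $e_1,\dots,e_D$ be an orthonormal eigenbasis of $\mathcal A$, with eigenvalues $\alpha_k$. Set

$$h_\varepsilon=\frac1{4\sqrt M}\sum_{k=1}^D\varepsilon_ke_k,\qquad Q_\varepsilon=(1+h_\varepsilon)Q^0.$$

Then $\|h_\varepsilon\|_{L^2(Q^0)}\le\Lambda^{-3}/4$. By (13), both $|h_\varepsilon|$ and $\|\nabla^2h_\varepsilon\|$ are at most $1/(4R^2)$ on $K$. So $Q_\varepsilon$ is a probability distribution with $\frac12Q^0\le Q_\varepsilon\le\frac32Q^0$, and on $K$,

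$$\nabla^2\ln(1+h_\varepsilon)\preceq\frac{\nabla^2h_\varepsilon}{1+h_\varepsilon}\preceq\frac2{R^2}\,\mathrm{Id}.$$

The quadratic term of $V$ absorbs this Hessian, so $Q_\varepsilon$ is log-concave. By (11), its covariance has norm at most $6e<25$.

For neighboring $\varepsilon,\varepsilon'$, the Kullback–Leibler divergence is at most the $\chi^2$ divergence, which is at most $2\|h_\varepsilon-h_{\varepsilon'}\|_{L^2(Q^0)}^2=1/(2M)$.

For arbitrary $\varepsilon,\varepsilon'$, apply Lemma C.2 to the marginals in direction $\theta$, with $\psi=\sum_jt_j\psi_{\theta,j}$. Maximizing over $\sum_jt_j^2=1$ and integrating over $\theta$ gives

$$\|\Pi Q_\varepsilon-\Pi Q_{\varepsilon'}\|_{\mathcal H}^2\ge\tfrac23\,\mathcal A(h_\varepsilon-h_{\varepsilon'})=\frac1{6M}\sum_k\alpha_k\mathbf 1\{\varepsilon_k\ne\varepsilon_k'\}.$$

*Step 4: The trace.* After centering, $\psi_{\theta,j}(\langle\theta,\cdot\rangle)$ belongs to $\mathcal V$. By Parseval's identity,

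$$\sum_k\alpha_k=\int\sum_{j=1}^J\operatorname{Var}_{Q^0_\theta}(\psi_{\theta,j})\,\mathrm d\sigma(\theta).$$

Fix $\theta$, and let $m_j$ be the smallest $L^2(Q^0_\theta)$ norm of a monic polynomial of degree $j$, so that $m_0=1$. The leading coefficient of $\psi_{\theta,j}$ is $1/(jm_{j-1})$. Hence its variance is at least $x_j=(m_j/(jm_{j-1}))^2$.

The products telescope: $x_1\cdots x_j=(m_j/j!)^2$. Carleman's inequality $\sum_{j\le J}(x_1\cdots x_j)^{1/j}\le e\sum_{j\le J}x_j$, part 3 of Lemma A.4, and (12) now give

$$\sum_{j=1}^Jx_j\ge\frac1e\sum_{j=1}^J\Big(\frac{m_j}{j!}\Big)^{2/j}\ge c\sum_{j=1}^J\frac{v_j(Q^0_\theta)^2}{j^2}\ge c\big(\ln(1+J)+J|\theta|_\infty^2\big).$$

Finally, $\int|\theta|_\infty^2\,\mathrm d\sigma=\mathbb E|G|_\infty^2/d\asymp\ln(2d)/d$. Rescaling all $Q_\varepsilon$ by $1/5$ places them in $\mathcal Q_d$ and divides $b$ by $25$. □

### C.3. Proofs of Theorems 3.3 and 3.1

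*Proof of Theorem 3.3.* Put $\kappa=\ln M/\ln(2d)$. By Lemma C.1, it suffices to find, for each of the two terms of $\rho^\star$, a family for which $Mb$ is at least a constant multiple of that term.

Consider the first term, $\ln(2+\kappa)$. There is a universal $C_2$ with $7\ln\Lambda\le C_2J\ln(2d)$ for all $J$. If $\kappa\ge C_2$, apply Proposition C.3 with $J=\lfloor\kappa/C_2\rfloor$. If $\kappa<C_2$, use the Gaussians $\mathcal N(\varepsilon/(2\sqrt M),\mathrm{Id})$ with $\varepsilon\in\{\pm1\}^d$. They satisfy the assumptions of Lemma C.1 with $b_k=1/(dM)$, so $Mb=1$.

Consider the second term, $\ln(2d)\ln(M)/d$. For $J\ge d$ we have $7\ln\Lambda\le C_3J$, where $C_3=7\ln(2C_1)$. If $\ln M\ge C_3d$, apply Proposition C.3 with $J=\lfloor\ln(M)/C_3\rfloor\ge d$.

If $\ln M<C_3d$, the second term is at most a constant multiple of the first. Indeed, it is at most $1$ when $\ln M\le d/\ln(2d)$. Otherwise it is at most $C_3\ln(2d)$, while $\kappa\ge d/\ln^2(2d)$ gives $\ln(2+\kappa)\ge c\ln(2d)$. □

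*Proof of Theorem 3.1.* The upper bound is (7). For $Q=\mathcal N(0,\mathrm{Id})$, every marginal is $\gamma$, and the empirical measure $\hat\gamma_M$ of $M$ standard normal samples satisfies $\mathbb EW_2^2(\hat\gamma_M,\gamma)\asymp\ln\ln(M)/M$ (Bobkov & Ledoux, 2019, Corollary 6.14). This gives the lower bound for the first term of $\rho^{\rm e}$. Theorem 3.3 gives it for the second. □
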